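# Compactness of the Shape Hessian in Gradient Tracking via Caccioppoli's Inequality

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49Q10, 49K20, 35J25.

*Key words and phrases.* shape Hessian, tracking functional, Caccioppoli inequality, ill-posed problem.

**Abstract.** We consider gradient tracking on a fixed compact subset of a star-shaped $C^{2,\alpha}$-domain, where the state solves a Dirichlet problem for the Poisson equation with Hölder regular data. Eppler and Harbrecht showed that the shape Hessian at a stationary domain is compact from $H^{1/2}$ to $H^{-1/2}$. We give a short proof of their theorem. Stationarity makes the radial derivative of the adjoint state an admissible cut-off function in Caccioppoli's inequality, and Rellich's theorem then yields compactness. No unique continuation, layer potentials or multiplier theorems are needed. The proof has no case distinction and covers the degenerate stationary domains left out of the original argument.

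## Introduction

A common design task is to choose a domain $\Omega$ so that the gradient of the state $u$ is close to a prescribed field on a fixed compact set $B\subset\Omega$. One then minimizes
$$J(\Omega)=\frac12\int_B|\nabla u-\nabla u_d|^2\,d\mathbf x .$$
For Dirichlet problems, the usual criterion for stability of a minimizer is $H^{1/2}$-coercivity of the shape Hessian, see [3]. Eppler and Harbrecht [6, Proposition 1.7] proved that this criterion fails for the Poisson equation on star-shaped $C^{2,\alpha}$-domains: at a stationary domain, the Hessian of $J$ is compact. They treated $L^2$-tracking in [7]. Analogous results for inverse problems, at shapes which reproduce the data exactly, are given in [1, 2].

The shape gradient of $J$ is a product of two normal derivatives. In [6], unique continuation shows that one of them vanishes identically at a stationary domain, and one of the two cases is set aside as degenerate. In the other case, the Hessian is expressed through the shape derivative of the adjoint state. It is then factorized using a multiplier theorem, the Dirichlet-to-Neumann map and layer potentials.

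The shortest earlier route that we know of replaces this factorization by an interior estimate. Indeed, in the nondegenerate case the Hessian equals $\int_B|\nabla v|^2$, where $v$ is the shape derivative of the state, see the proof of [6, Lemma 1.3]. Unless the data are matched exactly, this route still needs unique continuation and a separate treatment of the degenerate case.

Our observation is that the interior estimate, with a better cut-off function, does all the work. Caccioppoli's inequality for a harmonic function $v$ does not require the cut-off $\eta$ to vanish on the boundary. It only requires the product $\eta v$ to vanish there. If $\eta$ agrees near the boundary with the radial derivative of the adjoint state, *this requirement is the first order optimality condition*. One inequality therefore controls both the integral over $B$ and the only critical boundary term of the Hessian.

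The inequality itself is classical. Our treatment of the boundary term is an elementary relative of the commutator estimates for the Dirichlet-to-Neumann map that originate with Calderón, see [10, 12]. These estimates are not used.

Section 1 states the assumptions and rederives the known formulas for the shape derivatives. Section 2 proves compactness. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $\lesssim$ hides constants that do not depend on the boundary variation.

## 1. Setting up the Shape Problem

**1.1. The Tracking Functional.** The assumptions are those of [6]. Let $n=2,3$ and $0<\alpha<1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. The domain $\Omega$ is star-shaped, with outer normal $\mathbf n$ and boundary
$$\Gamma=\{r(\widehat{\mathbf x})\,\widehat{\mathbf x}:\widehat{\mathbf x}\in\mathbb S\},\qquad 0<r\in C^{2,\alpha}(\mathbb S).$$
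The set $B\subset\Omega$ is compact and $u_d\in C^{2,\alpha}(B)$. The data $f\in C^{0,\alpha}(D)$ and $g\in C^{2,\alpha}(D)$ are given on an open set $D\supset\overline\Omega$. The state solves
$$-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma. \tag{1.1}$$
The adjoint state $p\in H_0^1(\Omega)$ is defined by
$$\int_\Omega\langle\nabla p,\nabla\phi\rangle\,d\mathbf x=-\ell(\phi)\quad\text{for all }\phi\in H^1_0(\Omega),\qquad \ell(\phi):=\int_B\langle\nabla(u-u_d),\nabla\phi\rangle\,d\mathbf x. \tag{1.2}$$
In particular, $p$ is harmonic in $\Omega\setminus B$.

Let $E$ denote harmonic extension from $\Gamma$ to $\Omega$. Besides the maximum principle and the interior gradient estimate for harmonic functions, we use the following textbook facts [8, 11].

- The state belongs to $C^{2,\alpha}(\overline\Omega)$, and $p$ is of class $C^{2,\alpha}$ near $\Gamma$, up to the boundary.
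- The operator $E$ maps $C(\Gamma)$ into $C(\overline\Omega)$ and $C^{1,\alpha}(\Gamma)$ into $C^{1,\alpha}(\overline\Omega)$. It is a bounded right inverse of the bounded trace map $H^1(\Omega)\to H^{1/2}(\Gamma)$.
- The embeddings $H^1(\Omega)\subset L^2(\Omega)$ and $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ are compact (Rellich's theorem).

We write $\widehat{\mathbf x}=\mathbf x/|\mathbf x|$ and $\partial_r=\langle\widehat{\mathbf x},\nabla\rangle$, and we set
$$b:=\partial_r(g-u)\in C^{1,\alpha}(\Gamma),\qquad c:=\partial_r^2(g-u)\in C(\Gamma).$$
Finally, we fix a smooth function $\zeta$ that equals $1$ near $\Gamma$ and $0$ near $B\cup\{\mathbf 0\}$.

**1.2. Shape Derivatives.** Functions on $\mathbb S$ and on $\Gamma$ are identified by radial projection. For $h\in C^{2,\alpha}(\Gamma)$, let $\Omega_t$ be the domain with radial function $r+th$, and let $u_t$ be its state. The shape gradient and the shape Hessian are the linear form and the symmetric bilinear form in the expansion
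$$J(\Omega_t)=J(\Omega)+t\,\nabla J(\Omega)[h]+\frac{t^2}{2}\,\nabla^2J(\Omega)[h,h]+o(t^2). \tag{1.3}$$
Their existence [4, 5] is presupposed in the statement of the theorem, here as in [6]. It is the only fact we take from shape calculus. The domain is *stationary* if $\nabla J(\Omega)=0$.

The following formulas are known, see [4] and [6, Remark 1.1]. For completeness we derive them from the maximum principle, using inward variations as in Hadamard's classical formula [9].

**Lemma 1.1.** *Let $h\in C^{2,\alpha}(\Gamma)$ and $v:=E(bh)\in C^{1,\alpha}(\overline\Omega)$. Then*
$$\nabla J(\Omega)[h]=\int_\Gamma bh\,\partial_{\mathbf n}p\,d\sigma, \tag{1.4}$$
$$\nabla^2J(\Omega)[h,h]=\int_B|\nabla v|^2\,d\mathbf x+\int_\Gamma\big(ch^2-2h\,\partial_rv\big)\,\partial_{\mathbf n}p\,d\sigma. \tag{1.5}$$

*Proof.* If $h$ is replaced by $h-M$ with a constant $M$, both sides of each formula become polynomials in $M$. Hence it suffices to consider $h<0$. Then $B\subset\Omega_t\subset\Omega$ for small $t>0$.

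Put $w:=E(ch^2-2h\,\partial_rv)$. For $\mathbf x\in\Gamma$ and $\mathbf x_t:=\mathbf x+th(\mathbf x)\widehat{\mathbf x}\in\partial\Omega_t$, Taylor's formula gives, uniformly in $\mathbf x$,
$$
\begin{aligned}
(u_t-u)(\mathbf x_t)=(g-u)(\mathbf x_t)&=t\,bh+\tfrac12t^2ch^2+o(t^2),\\
v(\mathbf x_t)&=bh+th\,\partial_rv+o(t),\\
w(\mathbf x_t)&=ch^2-2h\,\partial_rv+o(1).
\end{aligned}
$$
Thus the harmonic function $u_t-u-tv-\frac12t^2w$ is $o(t^2)$ on $\partial\Omega_t$, and hence on $\Omega_t$. Its gradient is therefore $o(t^2)$ on $B$. Inserting this in $J$ gives
$$\nabla J(\Omega)[h]=\ell(v),\qquad \nabla^2J(\Omega)[h,h]=\int_B|\nabla v|^2\,d\mathbf x+\ell(w).$$

It remains to evaluate $\ell$ on a harmonic function $z\in C(\overline\Omega)$. If $z\in C^1(\overline\Omega)$, we test (1.2) with $(1-\zeta)z$ and find
$$\ell(z)=\int_\Omega\langle\nabla p,\nabla(\zeta z)\rangle\,d\mathbf x-\int_\Omega\langle\nabla p,\nabla z\rangle\,d\mathbf x=\int_\Gamma z\,\partial_{\mathbf n}p\,d\sigma. \tag{1.6}$$
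Here the first volume integral is computed by Green's formula. The second vanishes because $z$ is harmonic and $p\in H^1_0(\Omega)$. Uniform approximation of the boundary values extends the resulting formula for $\ell(z)$ to $z\in C(\overline\Omega)$. Now take $z=v$ and $z=w$. □

## 2. Proving Compactness

**2.1. The Adjoint State as a Cut-off Function.** The only term of (1.5) that could obstruct compactness is the one containing $\partial_rv$. We treat it with the function
$$\eta:=1-\zeta+\zeta\,\partial_rp\in C^1(\overline\Omega),$$
which equals $1$ on $B$ and $\partial_rp$ on $\Gamma$.

**Lemma 2.1.** *Let $\Omega$ be stationary, $h\in C^{2,\alpha}(\Gamma)$ and $v=E(bh)$. Then*
$$\|\eta\nabla v\|\le2\,\|v\nabla\eta\| \tag{2.1}$$
*and*
$$
\begin{aligned}
\nabla^2J(\Omega)[h,h]={}&\int_B|\nabla v|^2\,d\mathbf x+\int_\Gamma ch^2\,\partial_{\mathbf n}p\,d\sigma\\
&-2\int_\Omega\langle\eta\nabla v,\nabla Eh\rangle\,d\mathbf x-2\int_\Omega (Eh)\,\langle\nabla\eta,\nabla v\rangle\,d\mathbf x .
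\end{aligned}\tag{2.2}
$$

*Proof.* By (1.4), stationarity means that $b\,\partial_{\mathbf n}p=0$ on $\Gamma$. So $v=bh$ vanishes on the relatively open set $\{\partial_{\mathbf n}p\ne0\}\subset\Gamma$, and $\nabla v$ is normal there. Since $p=0$ on $\Gamma$, we also have $\eta=\langle\widehat{\mathbf x},\mathbf n\rangle\,\partial_{\mathbf n}p$ on $\Gamma$. Together these give
$$\eta v=0\qquad\text{and}\qquad \partial_rv\,\partial_{\mathbf n}p=\eta\,\partial_{\mathbf n}v\qquad\text{on }\Gamma. \tag{2.3}$$

As $v$ is harmonic, Green's formula reads
$$\int_\Gamma\phi\,\partial_{\mathbf n}v\,d\sigma=\int_\Omega\langle\nabla\phi,\nabla v\rangle\,d\mathbf x,\qquad\phi\in C^1(\overline\Omega).$$
For $\phi=\eta^2v$ the left-hand side vanishes by (2.3). Hence
$$\|\eta\nabla v\|^2=-2\int_\Omega\langle v\nabla\eta,\eta\nabla v\rangle\,d\mathbf x,$$
and the Cauchy–Schwarz inequality gives (2.1). For $\phi=\eta\,Eh$ the left-hand side equals $\int_\Gamma h\,\partial_rv\,\partial_{\mathbf n}p\,d\sigma$, again by (2.3). Substituting in (1.5) gives (2.2). □

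**2.2. Compactness at a Stationary Domain.** Each term of (2.2) contains a factor that depends compactly on $h$. This gives the theorem of Eppler and Harbrecht.

**Theorem 2.2.** *Under the assumptions of Subsection 1.1, let $\Omega$ be any stationary domain. Then $\nabla^2J(\Omega)$ extends to a bounded bilinear form on $H^{1/2}(\Gamma)\times H^{1/2}(\Gamma)$, and the associated operator*
$$\mathcal H:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$$
*is compact. In particular, the shape Hessian is not $H^{1/2}(\Gamma)$-coercive.*

*Proof.* The function $bh$ is the trace of $\beta\,Eh$, where $\beta:=\zeta\,\partial_r(g-u)\in C^1(\overline\Omega)$. Hence
$$\|v\|_{H^1(\Omega)}\lesssim\|Eh\|_{H^1(\Omega)}\lesssim\|h\|_{H^{1/2}(\Gamma)}.$$
So the right-hand side of (2.2) is a bounded quadratic form $Q(h)$ on $H^{1/2}(\Gamma)$. By density, (2.1) holds for all $h\in H^{1/2}(\Gamma)$.

Let $h_k\rightharpoonup0$ in $H^{1/2}(\Gamma)$. Then $Eh_k$ and $v_k:=E(bh_k)$ converge weakly to zero in $H^1(\Omega)$, and in particular their gradients are bounded in $L^2(\Omega)$. Rellich's theorem and (2.1) give
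$$\|h_k\|_{L^2(\Gamma)}\to0,\qquad\|Eh_k\|\to0,\qquad\|\eta\nabla v_k\|\lesssim\|v_k\|\to0 .$$
Since $\eta=1$ on $B$, all four terms of (2.2) tend to zero. Thus $Q(h_k)\to0$ for every weakly null sequence.

This property implies compactness. Indeed, let $T$ be the bounded self-adjoint operator on $H^{1/2}(\Gamma)$ that represents $Q$. If $h_k\rightharpoonup0$, then $h_k\pm Th_k\rightharpoonup0$, and so
$$4\,\|Th_k\|_{H^{1/2}(\Gamma)}^2=Q(h_k+Th_k)-Q(h_k-Th_k)\to0 .$$
Hence $T$ is compact, and so is $\mathcal H$, which is $T$ followed by the Riesz isomorphism. Coercivity fails because $Q(h_k)\to0$ along any orthonormal sequence. □

**Remark 2.3.** For smooth $\Gamma$ and $s>1/2$, composition with the Sobolev embeddings shows that $\mathcal H:H^s(\Gamma)\to H^{-s}(\Gamma)$ is compact as well. This is [6, Remark 1.8].

**Remark 2.4.** The proof also covers the general objectives mentioned in the introduction of [6]. Let $J(\Omega)=\int_Bj(\mathbf x,u,\nabla u)\,d\mathbf x$, where $j(\mathbf x,y,\boldsymbol\xi)$ and its derivatives up to second order in $(y,\boldsymbol\xi)$ are continuous, and suppose that the derivatives in (1.3) exist. In (1.2), take
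$$\ell(\phi)=\int_B\big(\partial_yj\,\phi+\langle\nabla_{\boldsymbol\xi}j,\nabla\phi\rangle\big)\,d\mathbf x,$$
with the derivatives of $j$ evaluated at $(\mathbf x,u,\nabla u)$. The only change in (1.5) and (2.2) is that $|\nabla v|^2$ in the integral over $B$ becomes a quadratic form in $(v,\nabla v)$ with bounded coefficients. That integral is $\lesssim\|v\|^2+\|\eta\nabla v\|^2$, so the proof of Theorem 2.2 applies unchanged.

The case $b\equiv0$, which is set aside in [6], needed no separate treatment above. The following example shows that it occurs with a nonzero Hessian.

**Example 2.5.** Let $\Omega$ be the unit disc and $B$ the closed concentric disc of radius $\rho\in(0,1)$. Take $g=0$ and choose $f$ so that $u=(1-|\mathbf x|^2)^2$. Let $u_d=u-x_1$. Then $b=0$ and $c=-8$, so $\Omega$ is stationary. For harmonic $z\in C(\overline\Omega)$, the mean value property and Poisson's formula give
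$$\ell(z)=\pi\rho^2\,\partial_1z(\mathbf 0)=\rho^2\int_\Gamma x_1z\,d\sigma .$$
Hence $\partial_{\mathbf n}p=\rho^2x_1$ by (1.6), and
$$\nabla^2J(\Omega)[h,h]=-8\rho^2\int_\Gamma x_1h^2\,d\sigma .$$
This form is indefinite, and it is compact on $H^{1/2}(\Gamma)$.
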